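# Smoothed references for MISO equalization from records of nearly quadratic length

Claude

*Autonomous unpublished manuscript*

*Abstract*—Reference-based kurtosis schemes weight the observations by the instantaneous power of a reference signal. We ask what is gained by smoothing this power in time. We consider a fixed number of sensors and of independent i.i.d. inputs with sub-Gaussian tails, mixed by a filter of length $O(L)$. Each input with nonzero kurtosis is assumed to admit an equalizer of length $O(L)$ whose mean square error (MSE) $\varepsilon$ is below a fixed threshold. The proposed scheme halves the smoothing window at each update and draws the new reference at random from a leading eigenspace. From a record of $T\gtrsim L^2\log^7L$ samples and with no initial guess, it extracts one source with MSE $O(\varepsilon+L\log^6L/T)$, with any prescribed probability below one. We also prove lower bounds in an oracle model, where polynomially many statistics may be requested and each is perturbed adversarially at the scale of its sampling error. Up to logarithms, unsmoothed reference matrices then require $T\gtrsim L^3$, and arbitrary linear statistics of the fourth-order cumulants require $T\gtrsim L^2$.

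*Index Terms*—blind equalization, reference system, higher-order statistics, sample complexity, statistical queries

## I. INTRODUCTION

### A. Generalities

A blind equalizer must be learned while the channel stays constant, so the record length it needs is a central concern. Reference-based methods [2], [3] optimize a cross-cumulant between the equalizer output and an auxiliary reference signal. Castella and Moreau [1] alternate partial optimizations of this criterion with updates of the reference. They prove that limit points are stationary when the cumulants are exact and have a common sign. They also give empirical rules relating the number of updates to the record length $T$.

In these schemes, the reference $z$ acts through its instantaneous power $|z(n)|^2$. Our question is the following: *can a shorter record be used if this power is first averaged over time?*

A rough calculation suggests so. If the reference spreads a source over $L$ delays, its cumulant matrix has norm about $1/L$, while the sampling error has norm about $\sqrt{L/T}$. This calls for $T\gg L^3$. Summing the power over $W\le L$ instants multiplies the matrix by $W$. If the reference is wideband, it multiplies the error only by $\sqrt W$. With $W\approx L$, the requirement becomes $T\gg L^2$.

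Two difficulties remain. The smoothed criterion is not a separating contrast, since it only locates a range of delays. Moreover, its maximizer may be narrowband, in which case its power does not average out at the next update. We overcome the first difficulty by shrinking the window, and the second by randomizing the update.

The closest sample-size guarantee known to us is due to Auddy and Yuan [4]. For a square instantaneous mixture in dimension $d$, they show that about $d^2$ independent vectors suffice in polynomial time, and give a matching bound for low-degree algorithms. Even when a convolutive mixture can be cut into such vectors, each consumes about $L$ samples, for a total of order $L^3$. For sparse inputs, Shi and Chi [5] prove recovery without an initial guess from about $L^{4.5}$ circular convolutions of length $L$, improving on [6]. Sun and Donoho [7] need only about $L\log L$ samples, but assume sparse inputs and an initial guess producing a dominant tap. Second-order subspace methods [8] need extra sensors and cannot identify an all-pass channel. We know of no earlier polynomial-time guarantee with $L^{2+o(1)}$ samples for general i.i.d. inputs and no initial guess.

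Some of our ingredients have precedents. Lagged cumulants of the power were used for separating sources with varying variance [9]. The autocorrelation of the power is used to estimate chromatic dispersion [10]. Coarse-to-fine continuation is classical [11], and our oracle model is a variant of the statistical query model [12].

The contributions are:

- a scheme with $O(\log L)$ reference updates, proved to work on actual sample cumulants from $O(L^2\log^7L)$ samples, under assumptions A1–A3 below, which allow noise and cumulants of both signs;
- oracle lower bounds showing that, in that model, the schemes of [1] need about $L^3$ samples and the exponent 2 is optimal for fourth-order statistics.

Section II gives the model, and Section III the algorithm and its guarantee. Section IV explains the mechanism. Section V states the lower bounds. The proofs are in Appendices A–C.

### B. Notations

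Signals are complex; real signals are a special case. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_{L^q}$ for the moment norm. The $m$th largest singular value is $\mathrm{sv}_m$. For a Hermitian matrix, $[\mathbf C]_m$ retains the $m$ eigenvalues of largest modulus and sets the others to zero. The symbols $\boldsymbol\xi,\boldsymbol\zeta$ denote standard complex Gaussian vectors. Integrals over frequencies use the uniform probability measure.

## II. MODEL AND ASSUMPTIONS

### A. Convolutive mixture

We observe $T$ consecutive samples of
$$\mathbf x(n)=\sum_{|p|\le L}\mathbf M(p)\mathbf s(n-p),$$
with $Q\ge1$ sensors and $N\ge1$ inputs. Let $D$ be the smallest power of two with $D\ge12L$. The searched equalizers are supported in $[-D,D]$.

Stack the vectors $\mathbf x(n-p)$, $|p|\le D$, into $\underline{\mathbf x}(n)$. Stack the variables $s_i(n-p)$, $|p|\le3D$, into $\underline{\mathbf s}(n)$. Then $\underline{\mathbf x}(n)=\mathbf H\underline{\mathbf s}(n)$ for a fixed matrix $\mathbf H$. The coordinates of $\underline{\mathbf s}$ are indexed by pairs $(i,p)$, with canonical basis $\mathbf e_{i,p}$.

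### B. Assumptions on the sources

Set $\kappa_i=\mathrm{Cum}\{s_i(n),s_i(n)^*,s_i(n),s_i(n)^*\}$ and $\kappa_{\max}=\max_i|\kappa_i|$.

A1. The inputs are mutually independent i.i.d. sequences with zero mean, unit variance and $\mathbb E\exp(|s_i(n)|^2/K^2)\le2$.

A2. For each $i$, either $|\kappa_i|\ge\kappa_{\min}>0$, and $s_i$ is called a *source*, or $\kappa_i=0$. There is at least one source.

A3. For each source $s_i$, some filter $\mathbf w_i$ supported in $[-L,L]$ satisfies $\mathbb E|\sum_p\mathbf w_i(p)\mathbf x(n-p)-s_i(n)|^2\le\varepsilon$.

Inputs with $\kappa_i=0$ account for additive Gaussian noise. No bound on the condition number of $\mathbf H$ is assumed.

## III. SEPARATION METHOD

### A. Smoothed criterion

Let $\hat{\mathbf R}$ be a sample covariance of $\underline{\mathbf x}$. Whitening on its range gives $\mathbf u(n)=\mathbf Z\underline{\mathbf x}(n)=\mathbf A\underline{\mathbf s}(n)$, where $\mathbf Z\hat{\mathbf R}\mathbf Z^H=\mathbf I$. A unit vector $\mathbf v$ defines the reference
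$$z(n)=\mathbf v^H\mathbf u(n)=\mathbf t^H\underline{\mathbf s}(n),\qquad \mathbf t=\mathbf A^H\mathbf v.$$
We call $\mathbf t$ the *response* of $\mathbf v$.

With the parabolic window $\gamma_W(\tau)=\max(0,1-\tau^2/W^2)$, define
$$\mathbf C_W(\mathbf v)=\sum_\tau\gamma_W(\tau)\,\mathrm{Cum}\{\mathbf u(n),\mathbf u(n)^H,z(n-\tau),z(n-\tau)^*\}.$$
For $W=1$, this is the matrix of [1]. By independence of the inputs,
$$\mathbf C_W(\mathbf v)=\mathbf A\mathbf F\mathbf A^H,\qquad \mathbf F=\mathrm{diag}(f),\qquad f_i(p)=\kappa_i\sum_q\gamma_W(p-q)|t_i(q)|^2.\tag{1}$$

Let $\langle\cdot\rangle$ denote a time average, and let $\rho(n)=\sum_\tau\gamma_W(\tau)|z(n-\tau)|^2$ be the smoothed power. We use the plain estimator
$$\hat{\mathbf C}_W(\mathbf v)=\big\langle(\rho-\langle\rho\rangle)\mathbf u\mathbf u^H\big\rangle-\sum_\tau\gamma_W(\tau)(\mathbf a_\tau\mathbf a_\tau^H+\mathbf b_\tau\mathbf b_\tau^H),\tag{2}$$
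where $\mathbf a_\tau=\langle\mathbf u(n)z(n-\tau)^*\rangle$ and $\mathbf b_\tau=\langle\mathbf u(n)z(n-\tau)\rangle$.

### B. Optimization algorithm

Set $k_{\max}=\log_2D$ and cut the record into equal blocks numbered $0,\dots,k_{\max}$. Within a block, averages run over the $T_0$ instants lying more than $3D$ from both ends. Statistics from different blocks thus involve disjoint sets of input variables.

Let $\mathbf P_0$ project onto the whitened vectors $\mathbf Z\hat{\mathbf R}\mathbf w$, where $\mathbf w$ ranges over the filters supported in $[-2L,2L]$. The algorithm has one parameter $\beta>0$, and all $\boldsymbol\xi_k$ are independent.

> **Algorithm Alg.S**
>
> - Whiten using block $0$. Set $\mathbf v_1=\mathbf P_0\boldsymbol\xi_0/\|\mathbf P_0\boldsymbol\xi_0\|$.
> - For $k=1,\dots,k_{\max}$, repeat *(S–U)*:
>
>   *(S)* If $k\le k_{\max}-2$, set $W=2^{1-k}D$ and $m=\lfloor\beta W\rfloor+1$. If $k=k_{\max}-1$, set $(W,m)=(1,3N)$. If $k=k_{\max}$, set $(W,m)=(1,1)$.
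>
>   *(M)* Compute $\hat{\mathbf C}=\hat{\mathbf C}_W(\mathbf v_k)$ on block $k$.
>
>   *(U)* Set $\mathbf v_{k+1}=[\hat{\mathbf C}]_m\boldsymbol\xi_k/\|[\hat{\mathbf C}]_m\boldsymbol\xi_k\|$.
> - Return $y(n)=\mathbf v_{k_{\max}+1}^H\mathbf u(n)$.

The following guarantee is proved in Appendix A.

*Proposition 1:* Let $0<\alpha<1$. There exist positive constants $\beta,\varepsilon_0,C_0$, depending only on $N,Q,K,\kappa_{\min},\alpha$, with the following property. Assume A1–A3, $\varepsilon\le\varepsilon_0$, $L\ge C_0$ and
$$T\ge C_0L^2\log^7L.$$
Then, with probability at least $1-\alpha$, there are a source $i$, a delay $p$ and a phase $\vartheta$ such that the equalizer returned by **Alg.S** satisfies
$$\mathbb E|y(n)-e^{\imath\vartheta}s_i(n-p)|^2\le C_0\Big(\varepsilon+\frac{L\log^6L}{T}\Big).$$
The expectation is taken on new data, with the equalizer fixed.

### C. Comments

The final step is one "fixed-point" update of [2]. The preceding steps construct a reference for which that update succeeds. The MSE bound then decays like $L/T$, up to logarithms, down to the floor $\varepsilon$.

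Smoothing changes only the weight $\rho(n)$ in the cumulant estimate. A direct implementation takes $O(TL^2)$ arithmetic operations, which is the order of one direct evaluation of the matrix of [1] on the whole record.

The result is a statement about growth in $L$. The constants and logarithms have not been optimized, and no simulations are reported.

## IV. CONVERGENCE ISSUES

### A. Whitening and sampling error

Suppose that $\|\langle\underline{\mathbf s}\,\underline{\mathbf s}^H\rangle-\mathbf I\|\le\eta\le1/10$ on block $0$. Then $\hat{\mathbf R}$ has the same range as $\mathbf H$, and the singular values of $\mathbf A$ lie in $[1-\eta,1+\eta]$. The polar decomposition gives $\mathbf U$ such that
$$\mathbf U\mathbf U^H=\mathbf I,\qquad\|\mathbf A-\mathbf U\|\le\eta.\tag{3}$$
The matrix $\boldsymbol\Pi=\mathbf U^H\mathbf U$ projects onto the responses of all filters supported in $[-D,D]$. Shifting the equalizers of A3 yields
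$$\|(\mathbf I-\boldsymbol\Pi)\mathbf e_{i,p}\|^2\le\varepsilon\qquad\text{for every source $i$ and }|p|\le D/2.\tag{4}$$

Let $\mathbf t_\tau$ be $\mathbf t$ delayed by $\tau$, and set $\mathbf B=\sum_\tau\gamma_W(\tau)\mathbf t_\tau\mathbf t_\tau^H$. Then $\rho(n)=\underline{\mathbf s}(n)^H\mathbf B\underline{\mathbf s}(n)$. Appendix A shows that, with high probability,
$$\hat{\mathbf C}_W(\mathbf v)=\mathbf U\mathbf F\mathbf U^H+\mathbf E,\qquad\|\mathbf E\|\le C\eta\|\mathbf B\|_F,\tag{5}$$
where $\eta=C\sqrt{D/T_0}\,\log^{5/2}D$.

The quantity $\|\mathbf B\|_F^2$ is of order $W$ for a white reference, but can reach order $W^2$ for a narrowband one. The random draw in *(U)* keeps it below $CD\log D$ at every step. This is where the record length $L^2$ comes from.

### B. Contraction of the reference

Fix a small $\sigma>0$. A response $\mathbf t$ is called *$W$-localized* if there are integers $|p_i|\le(D-W)/2$ such that the set
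$$S=\{(i,p):\ i\text{ is a source},\ |p-p_i|\le W/4\}$$
has two properties:

- the energy of $\mathbf t$ on $S$ is at least $1/(8Q)$;
- its energy on the source coordinates outside $S$ is at most $\sigma$.

Set $\lambda=\|\mathbf F\|$ and $\lambda_0=\kappa_{\min}/(24QN)$. The next statement is deterministic and is proved in Appendix B.

*Proposition 2:* Let $\sigma\le\min\{1/4,\lambda_0/(256\kappa_{\max})\}$. Let $W\in\{8,16,\dots,D\}$ and $m=\lfloor\beta W\rfloor+1$. Assume (3) and (4), and let $\hat{\mathbf C}=\mathbf U\mathbf F\mathbf U^H+\mathbf E$ be Hermitian, with $\mathbf F$ given by (1) for a unit vector whose response is $W$-localized. If $\beta,\varepsilon,\eta,\|\mathbf E\|$ are below a threshold depending only on $\sigma,\lambda_0,\kappa_{\max}$, then:

(i) the $m$ largest singular values of $\hat{\mathbf C}$ lie in $[\lambda/2,2\lambda]$;

(ii) every unit vector in the range of $[\hat{\mathbf C}]_m$ has a $W/2$-localized response.

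Thus a fixed error level is tolerated at all scales. Since (ii) holds for the whole eigenspace, the new reference can be drawn from it at random.

## V. LIMITS ON THE RECORD LENGTH

Take $N=Q=1$ and a QAM4 source, for which $\kappa_1=-1$. Fix $\nu\ge2$. A *scheme* is a randomized procedure with unlimited computing power, which makes at most $L^\nu$ adaptive queries and returns a filter. All filters, windows and lags are supported in $[-L^\nu,L^\nu]$.

An *oracle* supplies the covariance matrix with operator-norm error at most $T^{-1/2}$. It also answers the following queries.

Q1. For a reference filter of unit norm, it returns the unsmoothed cumulant matrix, with operator-norm error at most $\sqrt{L/T}$.

Q2. For a reference filter of unit norm and any real window $\gamma$, it returns the smoothed matrix, with operator-norm error at most $\|\gamma\|_2\sqrt{L/T}$.

Q3. For an array $\chi$ with $\|\chi\|_2=1$, it returns, with error at most $T^{-1/2}$,
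$$\sum_{a,b,c}\chi(a,b,c)\,\mathrm{Cum}\{x(n),x(n-a)^*,x(n-b),x(n-c)^*\}.$$

The tolerances in Q1 and Q2 are those of (5) for a white reference, without the logarithms. The tolerance in Q3 is the order of the standard deviation of one sample cumulant. The algorithms of [1] and the fixed-point algorithm of [2] access the data only through the covariance and Q1.

*Proposition 3:* For all large $L$, there is a distribution over channels satisfying A1–A3 with $\varepsilon\le L^{-4}$ such that the following hold.

(i) If $T\le L^3/\log^{15}L$, there is an oracle against which every scheme using only Q1 returns, with probability at least $1-1/L$, an output satisfying
$$\max_p|\mathbb E\{y(n)s(n-p)^*\}|^2\le\frac{\log^8L}{L}\,\mathbb E|y(n)|^2.\tag{6}$$

(ii) If $T\le L^2/\log^{15}L$, the same holds for schemes using Q1–Q3.

(iii) For $0<\alpha<1$ and $T\ge C(\alpha)L^2$, **Alg.S** run with Q2 achieves MSE at most $C(\alpha)(L^{-4}+L/T)$, up to delay and phase, with probability at least $1-\alpha$ against every oracle.

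The proof is in Appendix C. Parts (i) and (ii) concern adversarial errors. They do not prove that the algorithms of [1] fail on actual samples, and they do not cover methods that use the finite alphabet or statistics of higher order. Part (i) does show that a bound on the size of the error in each unsmoothed matrix cannot yield a guarantee below about $L^3$. Smoothing escapes this limit because actual errors at different lags partly cancel.

## VI. CONCLUSION

Under A1–A3, smoothing the reference power over a shrinking window extracts one source from a record of length $L^{2+o(1)}$, with logarithmically many updates. In the oracle model, this exponent is optimal for fourth-order statistics, and unsmoothed reference matrices cannot reach it. It remains open whether the same block can be reused at every update, and whether the cubic lower bound holds for the algorithms of [1] on actual samples.

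## APPENDIX A
## PROOF OF PROPOSITION 1

Here $C$ and $c$ depend only on $N,Q,K,\kappa_{\min},\alpha$. We use a standard consequence of Bernstein's inequality:

(G) The supremum of the modulus of a trigonometric polynomial of degree at most $n$ is at most twice its maximum on $8n$ equispaced points.

### A. Lemmas

*Lemma 1:* Let $\mathbf B$ be a fixed Hermitian matrix and $e(n)=\underline{\mathbf s}(n)^H\mathbf B\underline{\mathbf s}(n)-\mathrm{tr}\,\mathbf B$. Let $T_0\ge D$ and $\eta=C\sqrt{D/T_0}\log^{5/2}D$. With probability at least $1-D^{-2}$:

- $\hat{\boldsymbol\Sigma}=\langle\underline{\mathbf s}\,\underline{\mathbf s}^H\rangle$ and $\hat{\boldsymbol\Sigma}'=\langle\underline{\mathbf s}\,\underline{\mathbf s}^T\rangle$ are within $\eta$ of their means;
- $\langle e\rangle$ and $\langle e\,\underline{\mathbf s}\,\underline{\mathbf s}^H\rangle$ are within $\eta\|\mathbf B\|_F$ of their means.

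*Proof:* Set $q=10\log D$ and $b=6D+1$. Cut the averaging interval into $J\le T_0/b+1$ segments of length at most $b$, all but the last of length exactly $b$. Segments whose indices have the same parity depend on disjoint inputs.

For one segment, let $\mathbf X$ have columns $\underline{\mathbf s}(n)$. It consists of $N$ Toeplitz blocks, each built from at most $2b$ consecutive values of one input. The norm of a block is at most the supremum of the Fourier transform of those values. At a fixed frequency, that transform has $L^{4q}$ norm at most $C\sqrt{bq}$. By (G), and since $b^{1/q}\le C$,
$$\big\|\,\|\mathbf X\|^2/b\,\big\|_{L^{2q}}\le Cq.$$

The Hanson–Wright inequality [13] gives $\|e(n)\|_{L^{2q}}\le Cq\|\mathbf B\|_F$. Its proof by decoupling applies to independent complex coordinates. The same bound therefore holds for $\max_n|e(n)|$ over the segment. The contribution $\mathbf Y_j=b^{-1}\mathbf X\,\mathrm{diag}(e)\mathbf X^H$ of segment $j$ thus satisfies
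$$\big\|\,\|\mathbf Y_j\|\,\big\|_{L^q}\le Cq^2\|\mathbf B\|_F.$$

For independent matrices of size at most $CD$, symmetrization and the matrix Khintchine inequality [14] give
$$\Big\|\,\Big\|\sum_j(\mathbf Y_j-\mathbb E\mathbf Y_j)\Big\|\,\Big\|_{L^q}\le C\sqrt q\,\Big(\sum_j\big\|\,\|\mathbf Y_j\|\,\big\|_{L^q}^2\Big)^{1/2}.$$
Apply this to each parity, multiply by $b/T_0$, and use Markov's inequality. This proves the claim for $\langle e\,\underline{\mathbf s}\,\underline{\mathbf s}^H\rangle$. The other three averages are treated identically, using only one of the two moment bounds. ∎

The estimator (2) equals
$$\mathbf A\Big(\langle e\,\underline{\mathbf s}\,\underline{\mathbf s}^H\rangle-\langle e\rangle\hat{\boldsymbol\Sigma}-\hat{\boldsymbol\Sigma}\mathbf B\hat{\boldsymbol\Sigma}-\hat{\boldsymbol\Sigma}'\mathbf B^*\hat{\boldsymbol\Sigma}'^H\Big)\mathbf A^H,$$
where $\mathbf B^*$ is the entrywise conjugate. Replacing each average by its mean turns the bracket into $\mathbf F$. Also $\|\mathbf B\|\le\|\mathbf B\|_F$ and $\|\mathbf F\|\le\kappa_{\max}\|\mathbf B\|_F$. Lemma 1 and (3) therefore give (5) whenever the reference is independent of the current block.

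*Lemma 2:* Let $\boldsymbol\Xi$ be a fixed Hermitian matrix of rank $m$, whose nonzero singular values lie in $[a/2,2a]$. Let $\mathbf v=\boldsymbol\Xi\boldsymbol\xi/\|\boldsymbol\Xi\boldsymbol\xi\|$. With probability at least $1-D^{-2}-e^{-cm}$, the matrix $\mathbf B$ associated with $\mathbf v$ and a window $W\le D$ satisfies
$$\|\mathbf B\|_F^2\le C\,\frac Wm\,D\log D.$$

*Proof:* At any frequency, the Fourier transform of the $i$th component of $\mathbf A^H\boldsymbol\Xi\boldsymbol\xi$ is Gaussian with variance at most $Ca^2D$. By (G), all their squared suprema are at most $Ca^2D\log D$, except with probability $D^{-2}$. Moreover, $\|\boldsymbol\Xi\boldsymbol\xi\|^2\ge a^2m/8$, except with probability $e^{-cm}$.

Since $0\preceq\mathbf B\preceq\sum_{\tau\in\mathbb Z}\mathbf t_\tau\mathbf t_\tau^H$, we obtain
$$\|\mathbf B\|\le\sup_\omega\sum_i\Big|\sum_pt_i(p)e^{-\imath p\omega}\Big|^2\le\frac{CD\log D}{m}.$$
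Finally, $\|\mathbf B\|_F^2\le\|\mathbf B\|\,\mathrm{tr}\,\mathbf B$ and $\mathrm{tr}\,\mathbf B\le4W$. ∎

### B. Proof of Proposition 1

We choose $\sigma$ small enough for Proposition 2 and for Step 3 below. We then choose $\beta$ and $\varepsilon_0$ small, and finally $C_0$ large. Note that $T_0\ge cT/\log L$. Lemma 1 on block $0$ gives (3) and (4).

*Step 1: initialization.* The response of $\mathbf v_1$ is supported in $|p|\le3L\le D/4$. Fix a source $i$. For $|p|\le L$, A3 provides a vector $\mathbf w$ in the range of $\mathbf P_0$ with $\|\mathbf A^H\mathbf w-\mathbf e_{i,p}\|\le\sqrt\varepsilon$. Hence $\|\mathbf P_0\mathbf A\mathbf e_{i,p}\|^2\ge1/2$.

The energy of $\mathbf A^H\mathbf P_0\boldsymbol\xi_0$ on source $i$ is therefore a positive quadratic form in $\boldsymbol\xi_0$, with trace at least $L$ and norm at most $2$. It follows that
$$L/2\le\mathrm{rank}\,\mathbf P_0\le5QL,$$
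the upper bound being a count of filter coefficients. Except with probability $e^{-cL}$, this energy is at least $0.9L$ and $\|\mathbf P_0\boldsymbol\xi_0\|^2\le5.5QL$. The response of $\mathbf v_1$ is then $D$-localized, with all $p_i=0$.

*Step 2: localization.* We show by induction that the reference used with window $W\ge8$ is $W$-localized and satisfies
$$\|\mathbf B\|_F^2\le C\beta^{-1}D\log D.\tag{7}$$
If $W\le\sqrt D$, then (7) follows from $\|\mathbf B\|_F\le\mathrm{tr}\,\mathbf B\le4W$. If $W>\sqrt D$, apply Lemma 2. For the first reference, take $\boldsymbol\Xi=\mathbf P_0$. For later ones, take the preceding $[\hat{\mathbf C}]_m$, which has rank at least $2\beta W$ and satisfies Proposition 2(i).

Conditionally on the past, (5) and (7) give
$$\|\mathbf E\|^2\le C\beta^{-1}L^2\log^7L/T\le C/(\beta C_0).$$
Proposition 2 applies and completes the induction.

The resulting reference is $4$-localized, so its set $S$ has at most $3N$ elements. In the last two updates, $\|\mathbf B\|_F\le2$, so (5) gives $\|\mathbf E\|\le C\eta$. For large $L$, all the exceptional events mentioned so far have total probability at most $\alpha/4$.

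*Step 3: breaking ties.* Now $W=1$ and $m=3N$. Let $\mathbf F_S$ be the restriction of $\mathbf F$ to $S$, so that $\|\mathbf F_S\|\ge\lambda_0$. Set $\mathbf G=\mathbf U^H\hat{\mathbf C}\mathbf U$. Localization and (4) give
$$\|\mathbf G-\mathbf F_S\|\le\delta':=C(\sigma+\sqrt\varepsilon+\eta).$$
Since $\mathbf F_S$ has rank at most $m$, we have $\|\mathbf G-[\mathbf G]_m\|\le\delta'$. Thus $[\mathbf G]_m-\mathbf F_S$ has norm at most $2\delta'$ and rank at most $2m$.

Represent the new Gaussian vector as $\boldsymbol\xi=\mathbf U\boldsymbol\zeta$. Then
$$\mathbf U^H[\hat{\mathbf C}]_m\boldsymbol\xi=\mathbf F_S\boldsymbol\zeta+\mathbf r,\qquad\mathbb E\|\mathbf r\|^2\le8m\delta'^2.$$
Each of the following events fails with probability at most $\alpha/4$:

- $\|\mathbf r\|^2\le32m\delta'^2/\alpha$, by Markov's inequality.
- $\|\mathbf F_S\boldsymbol\zeta\|^2\ge\lambda_0^2\alpha/4$, by considering the largest entry of $\mathbf F_S$.
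- The nonzero numbers $|\kappa_i|\,|f_i(p)\zeta_{i,p}|^2$, $(i,p)\in S$, differ pairwise by factors of at least $e^\theta$, where $\theta=\alpha/(9N^2)$. Indeed, the logarithm of a ratio of independent exponential variables has density at most $1/4$.

On these events, the new response is within $C\delta'$ of $\mathbf g^0=\mathbf F_S\boldsymbol\zeta/\|\mathbf F_S\boldsymbol\zeta\|$. The largest of the numbers $|\kappa_i||g^0_i(p)|^2$ is at least $\kappa_{\min}/(3N)$. It exceeds all the others by at least
$$2\Delta:=(1-e^{-\theta})\kappa_{\min}/(3N).$$
The constant $\Delta$ does not depend on $\sigma$. Taking $\sigma,\varepsilon_0,\eta$ small, we conclude that the next matrix $\mathbf F$ has an entry $f_\star$, at some $(i,p)\in S$, whose modulus exceeds all the others by at least $\Delta$.

*Step 4: the last update.* Let $\mathbf G=\mathbf U^H\hat{\mathbf C}\mathbf U$ for the last block. By (4) and (5),
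$$\|\mathbf G\mathbf e_{i,p}-f_\star\mathbf e_{i,p}\|\le C(\sqrt\varepsilon+\eta),\qquad\mathrm{sv}_2(\mathbf G)\le|f_\star|-\Delta+C\eta.$$
All eigenvalues of $\mathbf G$ except the dominant one are thus at distance at least $\Delta/2$ from $f_\star$. Expanding $\mathbf e_{i,p}$ in an eigenbasis shows that its component orthogonal to the dominant eigenvector has norm at most $C(\sqrt\varepsilon+\eta)$.

By (3), the final response is within $C(\sqrt\varepsilon+\eta)$ of $\mathbf e_{i,p}$, up to a phase. The MSE is the square of this distance, and $\eta^2\le CL\log^6L/T$. ∎

## APPENDIX B
## PROOF OF PROPOSITION 2

### A. Shape of the smoothed profile

For a source $i$, let $\mu_i$ be the energy of $t_i$ on $|q-p_i|\le W/4$, and set
$$\psi_i(p)=\sum_{|q-p_i|\le W/4}\gamma_W(p-q)|t_i(q)|^2.$$
Then
$$|\kappa_i|\psi_i(p)\le|f_i(p)|\le|\kappa_i|(\psi_i(p)+\sigma).$$
Since $\psi_i(p_i)\ge15\mu_i/16$ and some $\mu_i$ is at least $1/(8QN)$, we have $\lambda\ge\lambda_0$.

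Let $\bar p_i$ be the barycenter of the energy counted in $\mu_i$, and let $p_i'$ be a nearest integer. If $\mu_i=0$, take $p_i'=p_i$. Then $|p_i'-p_i|\le W/4$, so $|p_i'|\le(D-W/2)/2$.

On $|p-p_i|\le3W/4$, no term of $\psi_i$ is truncated. Hence, on this interval,
$$\psi_i(p)=\text{const}-\mu_i(p-\bar p_i)^2/W^2.$$
In particular, $\psi_i(p_i')\ge\psi_i(p_i)\ge15\mu_i/16$.

Let $p$ be an integer with $j=|p-p_i'|>W/8$, so that $j\ge2$. If $p$ is in the above interval, then
$$\psi_i(p_i')-\psi_i(p)\ge\mu_i\,j(j-1)/W^2\ge\mu_i/128.$$
Otherwise $\psi_i(p)\le3\mu_i/4$, and the same lower bound $\mu_i/128$ holds.

Define $S'=\{(i,p):\ i\text{ is a source},\ |p-p_i'|\le W/8\}$. Since $\psi_i(p_i')\le\mu_i$, every $(i,p)\notin S'$ satisfies
$$|f_i(p)|\le\Big(1-\frac1{128}\Big)\lambda+\kappa_{\max}\sigma\le\Big(1-\frac1{256}\Big)\lambda.\tag{8}$$
This includes the inputs that are not sources, for which $f_i=0$.

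### B. The leading eigenspace

By (8), the maximum of $|f|$ is attained at some $(i,p^\star)\in S'$. Take $\beta\le1/8$ and let
$$I=\{(i,p):|p-p^\star|\le\beta W\}.$$
This set has $2m-1$ elements, all with $|p|\le D/2$. The window is $2/W$-Lipschitz and $\|\mathbf t\|^2\le2$. On $I$, therefore, $f$ has constant sign and $|f|\ge\lambda-4\kappa_{\max}\beta$.

By (4), the compression of $\mathbf I-\boldsymbol\Pi$ to $I$ has trace at most $(2m-1)\varepsilon$. At least $m$ of its eigenvalues are thus at most $2\varepsilon$. For every unit vector $\mathbf e$ in the span of the corresponding eigenvectors,
$$\|\boldsymbol\Pi\mathbf F\boldsymbol\Pi\mathbf e\|\ge|\mathbf e^H\mathbf F\mathbf e|-2\lambda\sqrt{2\varepsilon}\ge\lambda-4\kappa_{\max}\beta-3\lambda\sqrt\varepsilon.$$
The right-hand side is then a lower bound on $\mathrm{sv}_m(\mathbf U\mathbf F\mathbf U^H)$. Set
$$\delta=3\sqrt\varepsilon+(4\kappa_{\max}\beta+2\|\mathbf E\|)/\lambda_0.$$
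We obtain $\mathrm{sv}_m(\hat{\mathbf C})\ge(1-\delta)\lambda+\|\mathbf E\|$, while $\|\hat{\mathbf C}\|\le\lambda+\|\mathbf E\|$. This proves (i) when $\delta\le1/2$.

Let $\mathbf v'$ be a unit vector in the range of $[\hat{\mathbf C}]_m$, and let $\mathbf g=\mathbf U^H\mathbf v'$. Then
$$\|\mathbf F\mathbf g\|\ge\|\hat{\mathbf C}\mathbf v'\|-\|\mathbf E\|\ge(1-\delta)\lambda.$$
If $\theta$ is the energy of $\mathbf g$ outside $S'$, then (8) gives $(1-\delta)^2\le1-\theta/256$. Thus $\theta\le512\delta$.

The response $\mathbf A^H\mathbf v'$ has energy at most $1024\delta+2\eta^2$ outside $S'$, which is at most $\sigma$ for a small enough threshold. Its energy on $S'$ is then at least $(1-\eta)^2-\sigma\ge1/2$. This proves (ii). ∎

## APPENDIX C
## PROOF OF PROPOSITION 3

In this appendix, constants may depend on $\nu$.

### A. A random all-pass channel

Set $\Lambda=\log L$ and $M=\lfloor L/\Lambda^3\rfloor$. Call a probability *negligible* if it is at most $e^{-c\Lambda^2}$. With independent real standard Gaussian variables $a_j,b_j$, define
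$$\phi(\omega)=\Lambda\sum_{|j|<M}\frac{\sqrt{M-|j|}}{M}(a_j\cos j\omega+b_j\sin j\omega),\qquad H=e^{\imath\phi}.$$
Each $\phi(\omega)$ has variance $\Lambda^2$. The covariance of $\phi$ is a multiple of the Fejér kernel and is therefore nonnegative. The linear map from the Gaussian coefficients to $\phi\in L^2$ has norm at most $\ell=\Lambda/\sqrt M$, and $\ell^2\le2\Lambda^5/L$.

By (G), $\sup|\phi|\le2\Lambda^2$ except with negligible probability. On this event, the maximum principle gives $|\phi|\le2e\Lambda^2$ in the strip $|\mathrm{Im}\,\omega|\le1/M$. Shifting the contour shows that the impulse response of $H$ satisfies $|h(p)|\le\exp(6\Lambda^2-|p|/M)$. Hence
$$\sum_{|p|>L}|h(p)|\le e^{-\Lambda^2}.\tag{9}$$

Our channel is $h$ truncated to $[-L,L]$, conditioned on this event. Its matched filter verifies A3 with $\varepsilon\le L^{-4}$. Its covariance matrices are within $3e^{-\Lambda^2}$ of the identity. The conditioning changes probabilities by a negligible amount, so we compute below with the unconditioned law and use (9) to pass to the truncation.

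### B. A fixed query reveals nothing

Let $V$ be the frequency response of a fixed filter of unit norm. Each tap $\int VHe^{\imath p\omega}$ of the global response is an $\ell$-Lipschitz function of the Gaussian coefficients. Its mean has modulus at most $e^{-\Lambda^2/2}$. Gaussian concentration, a union bound over $|p|\le2L^\nu$, and (9) show that the response $t$ through the truncated channel satisfies
$$\max_p|t(p)|^2\le C\Lambda^7/L,\tag{10}$$
except with negligible probability.

By (1), the matrix requested in Q1 then has norm at most $C\Lambda^7/L$. The matrix requested in Q2 has norm at most
$$2\,\big\|\gamma\star|t|^2\big\|_\infty\le2\|\gamma\|_2\|t\|_\infty\|t\|_2\le C\|\gamma\|_2\Lambda^{7/2}/\sqrt L.$$
The zero matrix is thus a valid answer to Q1 under the hypothesis of (i), and to Q1 and Q2 under that of (ii).

For Q3, Fourier inversion and (9) show that the requested value is within $Ce^{-\Lambda^2}$ of $-\Psi$, where
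$$\Psi=\int\hat\chi\,e^{\imath(\phi(\omega_1)-\phi(\omega_2)+\phi(\omega_3)-\phi(\omega_4))}.$$
The integral is over the torus $\omega_1-\omega_2+\omega_3-\omega_4=0$, and $\int|\hat\chi|^2=1$. Any three of the four frequencies are independent and uniform on this torus.

We use Pisier's inequality [15]: for a smooth function $G$ of a standard Gaussian vector and $q\ge2$,
$$\|G-\mathbb EG\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla G\|\,\big\|_{L^q}.\tag{11}$$
We apply it twice, as is done in higher-order concentration [16].

For $j=1,\dots,4$, let $\Psi_j(\omega)$ be the above integral taken over the fiber $\omega_j=\omega$, with the factor $e^{\pm\imath\phi(\omega_j)}$ removed. Let $\chi_j(\omega)^2$ be the integral of $|\hat\chi|^2$ over that fiber, so that $\int\chi_j^2=1$. Differentiation and the Cauchy–Schwarz inequality give
$$\|\nabla\Psi\|\le\ell\sum_{j=1}^4\Big(\int|\Psi_j|^2\Big)^{1/2},\qquad\|\nabla\Psi_j(\omega)\|\le3\ell\,\chi_j(\omega).$$
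The second bound uses that each remaining frequency is uniform on the fiber.

The phase in $\Psi_j$ has the form $\pm(\phi(\omega')+\phi(\omega'')-\phi(\omega'''))$. Since the covariance is nonnegative, its standard deviation is at least $(\sqrt2-1)\Lambda$. Therefore
$$|\mathbb E\Psi_j(\omega)|\le e^{-c\Lambda^2}\chi_j(\omega)\le\ell\,\chi_j(\omega).$$
By (11), $\|\Psi_j(\omega)\|_{L^q}\le C\sqrt q\,\ell\,\chi_j(\omega)$. Minkowski's inequality then gives $\|\,\|\nabla\Psi\|\,\|_{L^q}\le C\sqrt q\,\ell^2$. A second use of (11) yields
$$\|\Psi-\mathbb E\Psi\|_{L^q}\le Cq\ell^2.$$
Taking $q=\Lambda^2$, we get $|\Psi-\mathbb E\Psi|\le C\Lambda^7/L$ except with negligible probability. Under the hypothesis of (ii), the constant $-\mathbb E\Psi$ is thus a valid answer to Q3.

### C. Adaptive schemes

The default answers are the identity for the covariance, zero for Q1 and Q2, and $-\mathbb E\Psi$ for Q3. None depends on the channel. The oracle gives the default answer whenever it is valid, and the exact answer otherwise.

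Fix the random seed of the scheme and run it on the default answers. This determines at most $L^\nu$ queries and one output filter, independently of the channel. By a union bound, except with negligible probability, all these answers are valid and the normalized output filter satisfies (10). The actual run then coincides with this one, and (6) follows. This proves (i) and (ii).

For (iii), the channel covariance is close to the identity, so the covariance answer gives (3) with $\eta=CT^{-1/2}$. After whitening and taking Hermitian parts, the Q2 answers satisfy the decomposition in (5) with
$$\|\mathbf E\|\le C\|\gamma_W\|_2\sqrt{L/T}\le C\sqrt{WL/T}.$$
This is small at every step when $T\ge C(\alpha)L^2$, and is at most $C\sqrt{L/T}$ in the last two. Each answer is given before the corresponding $\boldsymbol\xi_k$ is drawn. Steps 1–4 of Appendix A therefore apply with these bounds in place of Lemmas 1 and 2. ∎
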